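\documentclass{article}
\usepackage{amsmath,amssymb,theorem}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{change}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assu}[thm]{Assumption}

\begin{document}

\title{\bf Optimal Rates and Exact Constants for Volatility Estimation in Time-Changed Price Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
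Spot volatility is estimated from noisy transaction prices in a model where it equals tick-time volatility times trading intensity. Dahlhaus and Tunyavetchakit (2016) proved a central limit theorem for a product estimator, for deterministic curves and independent Poisson trading times, at a rate which is never better than $T^{-3/16}$. We construct a new product estimator. For all H\"older exponents $\beta,\beta'>0$ of the two curves it is asymptotically normal at the rate $T^{-\beta/(4\beta+2)}+T^{-\beta'/(2\beta'+1)}$. The curves may be random and depend on past prices, and the trades may be self-exciting. We show that this rate is optimal and determine the exact minimax constant for equal-tailed confidence intervals. We also decide the four cases which were left open in the comparison of the original estimator with classical pre-averaging.
\end{abstract}

\section{INTRODUCTION}

If a price moves only when a trade occurs, its variance per unit of time is the product of the variance per trade $\sigma^2$ and the trading intensity $\lambda$. Microstructure noise obscures the first factor but not the second. Dahlhaus and Tunyavetchakit (2016), DT for short, showed that separate estimation of the factors can therefore beat the rates known from diffusion models. Their main result (Theorem 3.6) leaves three questions open. It loses in rate as soon as $\sigma^2$ has more than one derivative, so that the product estimator appeared to be inferior for smooth curves. It excludes dependence between prices and trading times. Finally, there is no lower bound. In this paper we prove a central limit theorem under such dependence and for all degrees of smoothness. We complement it by a lower bound which matches in rate and constant, in a class that contains the model of DT.

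For diffusions observed with noise of variance $\omega^2$, the efficient variance $8\sigma^3\omega$ was found by Gloter and Jacod (2001). The exponent $\beta/(4\beta+2)$ for the volatility curve appears in Munk and Schmidt-Hieber (2010) and Hoffmann et al.~(2012). Rei\ss\ (2011) proved asymptotic equivalence to a white noise model for deterministic volatility with $\beta>(1+\sqrt5)/4$, regular sampling and Gaussian noise; in that situation exact constants can be transferred from white noise. Limit theorems for spot volatility are given by Bibinger et al.~(2019), for $\beta\le1$ with undersmoothing and exogenous times, and by Figueroa-L\'opez and Wu (2024), for semimartingale volatility. Koike (2013) treats integrated volatility under endogenous times, and Brutsche and Riepl (2026) obtain sharp constants for testing constant volatility. None of these results concerns the product of two curves with different smoothness. Like DT we use pre-averaging (Podolskij and Vetter 2009; Jacod et al.~2009). Our weight function has as its autocorrelation the efficient realized kernel of Barndorff-Nielsen et al.~(2008); see also Jacod and Mykland (2015). The form of the exact constant comes from the theory of optimal recovery for Gaussian models (Donoho 1994; Armstrong and Koles\'ar 2018).

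Price models with a random clock go back to Clark (1973). The product formula is discussed in Dahlhaus and Neddermeyer (2014) and Sabel et al.~(2013), and its asymptotic theory is due to DT; see also Tunyavetchakit (2016). Dimitriadis et al.~(2023) use the same model to compare sampling schemes for integrated variance, with innovations independent of the trading times. We know of no later improvement of the theorem of DT. Estimation of the intensity alone, for Hawkes processes with a varying baseline, is studied by Roueff and von Sachs (2019) and Potiron et al.~(working paper).

Section~\ref{s2} describes the model and the estimators. Section~\ref{s3} states the limit theorems and the minimax theorem, and compares the rates in Table~\ref{tab}. Section~\ref{s4} concludes. All proofs are in the Appendix.

\section{THE VOLATILITY DECOMPOSITION UNDER DEPENDENCE}\label{s2}

For each $T\ge3$ let $N$ be a simple non-explosive point process with arrival times $0<t_1<t_2<\dots$, adapted to a filtration $(\cF_t)_{t\ge0}$ which satisfies the usual conditions. We put $t_0=0$ and observe $(t_i,Y_i)$, $1\le i\le N_T$, where
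\begin{equation}\label{model}
X_{t_i}=X_{t_{i-1}}+T^{-1/2}\sigma(t_i/T)\,U_i,\qquad Y_i=X_{t_i}+\ep_i .
\end{equation}
For $\beta=m+\gamma$ with an integer $m\ge0$ and $0<\gamma\le1$ we write
\[
[f]_\beta:=\sup_{x\ne y}|f^{(m)}(x)-f^{(m)}(y)|/|x-y|^\gamma ,
\]
and likewise $\beta'=m'+\gamma'$. The constants $\beta,\beta',L,L'>0$, $R>1$, $a\in[0,1)$ and $\tau\ge0$ are fixed. Everything else may depend on $T$.

\begin{assu}\label{A}
\begin{itemize}
\item[i)] The processes $\sigma^2(t/T)$ and $\lambda(t/T)$ are adapted, with values in $[1/R,R]$. The paths of $\sigma^2$ and $\lambda$ satisfy $[\sigma^2]_\beta\le L$ and $[\lambda]_{\beta'}\le L'$ on $[0,1]$ and are constant on $[1,\infty)$.
\item[ii)] $N$ has the $\cF_t$-intensity
\[
\ell_t=(1-a)\lambda(t/T)+a\sum_{0<t_j<t}\chi_j\,\phi(t-t_j),
\]
where $\phi$ is a bounded probability density on $(0,\infty)$ with mean at most $R\log T$.
\item[iii)] $(U_i,\ep_i,\chi_i)$ is $\cF_{t_i}$-measurable and $\chi_i\ge0$. Conditionally on $\cF_{t_i-}$, the pair $(U_i,\ep_i)$ has mean zero and covariance matrix $\diag(1,\omega^2)$, with a number $\omega^2\in[1/R,R]$; the mark $\chi_i$ has mean $1$ and variance $\tau^2$; and $U_i^4+\ep_i^4+\chi_i^4$ has mean at most $7R^2$.
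\end{itemize}
\end{assu}

Let $\cP_T$ be the class of these models. Limits are taken as $T\to\infty$, along an arbitrary sequence of models from $\cP_T$ and of points $u_o$ in a compact subset of $(0,1)$. They are therefore uniform over $\cP_T$. The target is the clock-time volatility
\[
\sigma^2_{clock}(u_o):=\sigma^2(u_o)\lambda(u_o).
\]
For $a=0$ this is the decomposition of DT. For $a>0$ it holds after averaging over the clusters of trades:

\begin{prop}\label{dec}
If $T^{-1+\eta}\le b\to0$ for some $\eta>0$, then
\[
\frac1b\sum_{u_o<t_i/T\le u_o+b}(X_{t_i}-X_{t_{i-1}})^2-\sigma^2_{clock}(u_o)\xrightarrow{\bP}0 .
\]
\end{prop}

Let $\cK_m$ be the set of Lipschitz functions $K$ with compact support and $\int x^jK(x)dx=I_{\{j=0\}}$ for $0\le j\le m$. The estimators depend on bandwidths $h,b$, kernels $K,\fK$ and a pre-averaging constant $\delta$.

\medskip\noindent\textbf{Condition (K)} The bandwidths are deterministic, with $T^{-1/2+\eta}\le h\to0$ and $T^{-1+\eta}\le b\to0$. The kernels $K\in\cK_m$ and $\fK\in\cK_{m'}$ vanish outside $[-1,1]$ and have Lipschitz constants at most $C_0$, and $1/C_0\le\delta\le C_0$. Here $\eta>0$ and $C_0$ are fixed. We allow $K,\fK,\delta$ to be random and $\cF_{u_*T}$-measurable, where $u_*:=u_o-2\max(h,b)$.

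\medskip
The intensity is estimated as in DT, by
\[
\widehat\lambda(u_o):=\frac1{bT}\sum_{i=1}^{N_T}\fK\Big(\frac{t_i-u_oT}{bT}\Big).
\]
For the tick-time volatility let $H=\delta\sqrt T$ and $g(x)=xe^{-x}I_{\{x\ge0\}}$. Put $g_l=g(l/H)$, $d_l=g_l-g_{l-1}$, $G=\sum_l g_l^2$ and $D=\sum_l d_l^2$. With $\triangle Y_i=Y_i-Y_{i-1}$ and $\triangle Y_1:=0$ define
\[
Z_i:=\frac TG\Big\{\Big(\sum_{j\le i}g_{i-j}\triangle Y_j\Big)^2-\frac D2(\triangle Y_i)^2\Big\}.
\]
Let $x_i=(t_i-u_oT)/(hT)$, $\widehat n=\frac12\#\{i:|x_i|\le1\}$ and $k_0(x)=(1-x^2)_+$. We set
\begin{equation}\label{tick}
\widehat\sigma^2(u_o):=\frac1{\widehat n}\sum_{i=1}^{N_T}(K+pk_0)(x_i)\,Z_i ,
\end{equation}
where $p$ is the polynomial of degree at most $m$ which solves the linear system
\begin{equation}\label{repro}
\frac1{\widehat n}\sum_{i=1}^{N_T}(K+pk_0)(x_i)\,x_i^j=I_{\{j=0\}},\qquad 0\le j\le m .
\end{equation}
If there is no unique solution, the estimate is $0$. The new product estimator is
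\[
\widetilde\sigma^2_{clock}(u_o):=\widehat\sigma^2(u_o)\,\widehat\lambda(u_o).
\]

Thus we pre-average in tick time but smooth in clock time. DT do both in tick time, where the volatility curve inherits roughness from the intensity (Proposition~\ref{old}). Equation (\ref{repro}) removes the intensity from the bias, as in local polynomial regression (J.~Fan 1992), and leaves the shape of $K$ free.

\begin{exa}
(i) The asymptotic model of DT is the case $a=\tau=0$ with deterministic curves, i.i.d.\ Gaussian $U_i$, i.i.d.\ noise, and independence of $N$, $(U_i)$ and $(\ep_i)$.

(ii) The curves may react to the price. An example is $\sigma^2(u)=2-\beta\int_0^u(u-v)^{\beta-1}\tanh(X_{vT})\,dv$, with $X$ constant between trades, and similarly for $\lambda$.

(iii) For $a>0$ and $\tau=0$, $N$ is a Hawkes process with a random baseline. With Gaussian $U_i$ and $\chi_i=2I_{\{U_i<0\}}$, only falling prices trigger further trades.
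\end{exa}

\section{INFILL ASYMPTOTICS}\label{s3}

Assumption~\ref{A} and Condition (K) are in force. We write $\sigma=\sigma(u_o)$ and $\lambda=\lambda(u_o)$ where no confusion can arise, and $\|\cdot\|$ for the norm of $L^2(\bR)$. The bias terms are
\[
B_\sigma=\int K(x)\sigma^2(u_o+hx)dx-\sigma^2(u_o),\qquad B_\lambda=\int\fK(x)\lambda(u_o+bx)dx-\lambda(u_o).
\]
They are random. With $\bias_\beta(K):=\sup\{|\int Kf-f(0)|:[f]_\beta\le1\}$, which is finite by Taylor's formula, they obey the pathwise bounds
\begin{equation}\label{bias}
|B_\sigma|\le Lh^\beta\bias_\beta(K),\qquad |B_\lambda|\le L'b^{\beta'}\bias_{\beta'}(\fK).
\end{equation}

\begin{thm}\label{T1}
Let $\kappa^2=(1+a^2\tau^2)/(1-a)^2$ and $s_\lambda^2=\kappa^2\lambda\|\fK\|^2/(bT)$. Then
\[
\{\widehat\lambda(u_o)-\lambda(u_o)-B_\lambda\}/s_\lambda\xrightarrow{\cD}\cN(0,1).
\]
\end{thm}

The factor $(1-a)^{-2}$ is the familiar overdispersion of a Hawkes process (Hawkes and Oakes 1974). In the next result neither the clustering nor the smoothness of $\lambda$ plays a role.

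\begin{thm}\label{T2}
Let $h^{2\beta+1}\sqrt T=O(1)$ and
\[
s_\sigma^2=\frac{v(\delta)\|K\|^2}{\lambda h\sqrt T},\qquad v(\delta)=5\delta\sigma^4+\frac{2\sigma^2\omega^2}\delta+\frac{\omega^4}{\delta^3}.
\]
Then $\{\widehat\sigma^2(u_o)-\sigma^2(u_o)-B_\sigma\}/s_\sigma\xrightarrow{\cD}\cN(0,1)$.
\end{thm}

The minimum of $v$ is the efficient value $v(\omega/\sigma)=8\sigma^3\omega$. For the product we put $\varrho(\beta):=\beta/(4\beta+2)$.

\begin{thm}\label{T3}
Let $h^{2\beta+1}\sqrt T=O(1)$ and $b^{2\beta'+1}T=O(1)$. Then
\[
\frac{\widetilde\sigma^2_{clock}(u_o)-\sigma^2_{clock}(u_o)-\lambda B_\sigma-\sigma^2B_\lambda}{(\lambda^2s_\sigma^2+\sigma^4s_\lambda^2)^{1/2}}\xrightarrow{\cD}\cN(0,1).
\]
The bias terms can be dropped if both $O(1)$ are $o(1)$. For $h\asymp T^{-1/(4\beta+2)}$ and $b\asymp T^{-1/(2\beta'+1)}$,
\[
\widetilde\sigma^2_{clock}(u_o)-\sigma^2_{clock}(u_o)=O_p\big(T^{-\varrho(\beta)}+T^{-2\varrho(\beta')}\big).
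\]
\end{thm}

We turn to optimality. Fix $z>0$ and let $\alpha=\Phi(-z)$, with $\Phi$ the standard normal distribution function. As in Huber (1968), we ask for the smallest margin which an estimator overshoots, and undershoots, with probability at most $\alpha$ each. Let
\[
A_\beta:=\sup\{f(0):\ f:\bR\to\bR,\ [f]_\beta\le1,\ \|f\|\le1\}.
\]
For $\beta\le1$ the extremal function is $(A_\beta-|x|^\beta)_+$, which gives $A_\beta=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^{\beta/(2\beta+1)}$ (cf.\ Korostelev 1993). Put $r=2\beta/(2\beta+1)$, $r'=2\beta'/(2\beta'+1)$ and
\begin{align*}
F_\sigma(x)&=\lambda A_\beta L^{1-r}(e_\sigma x)^r,& e_\sigma^2&=8\sigma^3\omega/(\lambda\sqrt T),\\
F_\lambda(y)&=\sigma^2A_{\beta'}(L')^{1-r'}(e_\lambda y)^{r'},& e_\lambda^2&=\kappa^2\lambda/T .
\end{align*}
The margin turns out to be
\begin{equation}\label{Psi}
\Psi_T:=\max\{F_\sigma(x)+F_\lambda(y):\ x,y\ge0,\ x^2+y^2=z^2\}.
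\end{equation}
For an estimator $\widehat c$ and $\theta>0$ let
\[
\mathcal R_T(\widehat c,\theta):=\sup_{\bP\in\cP_T}\ \max_\pm\ \bP\big(\pm\{\widehat c-\sigma^2_{clock}(u_o)\}>\theta\Psi_T\big).
\]

\begin{thm}\label{T4}
Let $\beta,\beta'>0$ be arbitrary.
\begin{itemize}
\item[a)] For each $\theta>1$ the tuning parameters can be chosen, from the data and the fixed constants, such that $\limsup_T\mathcal R_T(\widetilde\sigma^2_{clock}(u_o),\theta)\le\alpha$.
\item[b)] Let $\tau=0$. For each $\theta<1$ we have $\liminf_T\inf_{\widehat c}\mathcal R_T(\widehat c,\theta)>\alpha$, where the infimum is over all estimators. This remains true if the supremum is restricted to Gaussian innovations and noise independent of $N$, and to deterministic curves converging uniformly to any given constants in $(1/R,R)$.
\end{itemize}
\end{thm}

\begin{rem}
\begin{itemize}
\item[i)] For $a=0$ the marks play no role, and part b) holds within the model of DT. Allowing the curves to depend on past prices therefore costs nothing, not even in the constant.
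\item[ii)] There are three regimes. If $\beta'>\beta/(2\beta+2)$ then $\Psi_T\sim F_\sigma(z)$, and if $\beta'<\beta/(2\beta+2)$ then $\Psi_T\sim F_\lambda(z)$. In the case of equality both factors contribute, and $\Psi_T$ lies strictly between the maximum and the sum of these two values.
\item[iii)] The pilot estimates in the proof of a) give $\widehat\Psi_T$ with $\widehat\Psi_T/\Psi_T\xrightarrow{\bP}1$. This yields confidence intervals $\widetilde\sigma^2_{clock}(u_o)\pm\theta\widehat\Psi_T$ of uniform asymptotic level $1-2\alpha$, without undersmoothing.
\item[iv)] The variance factor stated in Theorem 3.5 of DT exceeds $19\sigma^3\omega$. It is the expression that belongs to disjoint pre-averaging blocks. For overlapping blocks one expects the smaller constants of Jacod et al.~(2009), so the ratio $19/8$ should not be read as our gain in variance.
\end{itemize}
\end{rem}

We finally compare the rates in the model of DT. Solving the segment conditions of their Theorem 3.5 shows that their Theorem 3.6 gives all rates slower than $T^{-\varrho(\beta_0)}+T^{-2\varrho(\beta')}$, where
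\[
\beta_0=\min\{\beta,\ (1+\beta)/2,\ 1+\beta'/2,\ 3/2\}.
\]
Thus $\beta_0<\beta$ whenever $\beta>1$. The classical pre-averaging estimator (their Theorem 3.4, with the bias counted as error) has the exponent $\varrho(\min\{\beta,\beta',2\})$. For $\beta,\beta'>1$, their cases c9--c12, DT left the comparison open and suspected that their product estimator is the slower one. The next result shows that it is not. Their tick-time estimator is
\[
\widehat\sigma^2_{pavg}(u_o)=\frac1n\sum_{|j|\le n}k(j/n)Z^\circ_{i_o+j},\qquad i_o=\min\{i:t_i\ge u_oT\},
\]
\[
Z_i^\circ=\frac{T}{H\int_0^1\bar g^2}\Big\{\Big(\sum_{l=1}^{H-1}\bar g_l\triangle Y_{i+l}\Big)^2-\frac12\sum_{l=1}^{H-1}(\bar g_{l+1}-\bar g_l)^2(\triangle Y_i)^2\Big\}.
\]
Here $k$ is a symmetric Lipschitz density supported in $[-1,1]$, and $\bar g_l=\bar g(l/H)$ for a Lipschitz function $\bar g\not\equiv0$ with $\bar g(0)=\bar g(1)=0$. The integers $H$ and $n$ satisfy $H\asymp\sqrt T$, $H/n\to0$ and $n/T\to0$.

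\begin{prop}\label{old}
In the model of DT let $\Lambda(u)=\int_{u_o}^u\lambda(v)dv$ and $\beta_1=\min\{\beta,1+\beta',2\}$. Then
\[
\widehat\sigma^2_{pavg}(u_o)=\int k(x)\,\sigma^2\big(\Lambda^{-1}(xn/T)\big)dx+O_p\big(T^{1/4}n^{-1/2}+T^{-\beta/2}\big),
\]
and the integral equals $\sigma^2(u_o)+O((n/T)^{\beta_1})$. With $n\asymp T^{1-1/(4\beta_1+2)}$ and a suitable $b$, the product estimator of DT has error $O_p(T^{-\varrho(\beta_1)}+T^{-2\varrho(\beta')})$. For $\beta'<1$ the bias can be of exact order $(n/T)^{1+\beta'}$ even if $\sigma^2$ is linear.
\end{prop}

This exponent is larger than the classical one if $\beta'<\min\{\beta,2\}$ and equal to it otherwise. The last statement of the proposition explains why a new estimator is needed to reach the optimum.

\begin{table}[h]
\caption{\footnotesize Exponents of the rates of convergence (larger is better)}\label{tab}
\begin{center}\small
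\begin{tabular}{cccccc}
\hline\hline
Case in DT&$(\beta,\beta')$&Classical&Theorem 3.6&DT estimator,&New estimator\\
&&estimator&of DT&Proposition~\ref{old}&(optimal)\\ \hline
c1&$(1/2,1/10)$&1/24&1/12&1/12&1/12\\
c2&$(3/2,1/2)$&1/8&5/28&3/16&3/16\\
c4&$(5/2,1/2)$&1/8&5/28&3/16&5/24\\[4pt]
c9&$(3/2,3/2)$&3/16&5/28&3/16&3/16\\
c10&$(3/2,5/2)$&3/16&5/28&3/16&3/16\\
c11&$(5/2,3/2)$&3/16&3/16&1/5&5/24\\
c12&$(5/2,5/2)$&1/5&3/16&1/5&5/24\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{CONCLUSION}\label{s4}

The volatility decomposition leads to an optimal estimator of spot volatility, provided that the pre-averaged squared returns are smoothed in clock time. Each factor is then estimated at the rate determined by its own smoothness, and dependence between prices and trading times does no harm.

Some limitations remain. The lower bound is proved for $\tau=0$ only. It is a worst-case bound over noise laws with a given variance and does not exclude improvements for a particular non-Gaussian law. The optimal tuning uses the fixed constants of the class, in particular the H\"older exponents. Tick-time volatility which changes by a fixed amount from one trade to the next, as in a GARCH recursion, is not covered by Assumption~\ref{A}.

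\section*{APPENDIX}

The letter $C$ denotes constants which do not depend on $T$ or on the model, and $\|\cdot\|_p$ is the norm of $L^p(\bP)$. Since both curves are bounded, they are H\"older continuous of order $\beta\wedge1$ and $\beta'\wedge1$ with constant $C$.

The variables $t_i$ and $\sigma(t_i/T)$, and all $\cF_{t_{i-1}}$-measurable variables, are $\cF_{t_i-}$-measurable. If $\eta_i$ is $\cF_{t_i}$-measurable with $\bE[\eta_i|\cF_{t_i-}]=0$ and $\sum\bE\eta_i^2<\infty$, then $\sum_{t_i\le t}\eta_i$ is a square integrable martingale. We use Rebolledo's theorem in the following form (Andersen et al.~1993, Theorem II.5.1).

\medskip\noindent\textbf{(CLT)} \emph{Let $\mathcal M$ be square integrable martingales on $[0,T]$ starting at $0$. If the quadratic variation $[\mathcal M]_T$ converges in probability to a constant $v\ge0$ and $\bE\sum_t|\Delta\mathcal M_t|^4\to0$, then $\mathcal M_T\xrightarrow{\cD}\cN(0,v)$.}

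\medskip
The martingales in A.1 and A.2 to which we apply (CLT) vanish on $[0,u_*T]$. Their norming constants depend on $\sigma(u_o)$ and $\lambda(u_o)$. Replacing $u_o$ by $u_*$ changes these constants by a factor $1+o(1)$ and makes them $\cF_{u_*T}$-measurable, so that the normed processes are martingales. We make this replacement without further comment. Note that $1/2\le\|K\|^2,\|\fK\|^2\le C$, hence $s_\sigma^2\asymp(h\sqrt T)^{-1}$ and $s_\lambda^2\asymp(bT)^{-1}$.

\subsection*{A.1 Proofs for the Trading Times}

Let $M_t=N_t-\int_0^t\ell_sds$ and $\widetilde M_t=M_t+a\sum_{0<t_j\le t}(\chi_j-1)$.

\medskip\noindent\textbf{Lemma 1} \emph{Let $q\in\{h,b\}$.}
\begin{itemize}
\item[(i)] \emph{$\bE\ell_t\le R$ for all $t$. The waiting time from any finite stopping time to the next trade has second moment at most $C$.}
\item[(ii)] \emph{Let $f$ be $\fK$ or a fixed Lipschitz function with compact support, and $k_t=f((t-u_oT)/(qT))$. Then}
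\[
\int k_t\,dN_t=\int k_t\lambda(t/T)dt+\frac1{1-a}\int k_t\,d\widetilde M_t+O_p(\log T).
\]
\item[(iii)] \emph{Let $\nu$ put mass $1/(\lambda(u_o)qT)$ at each point $(t_i-u_oT)/(qT)$. Then $\nu(J)\xrightarrow{\bP}|J|$ for bounded intervals $J$. For every bounded equicontinuous family $\mathcal E$ on $[-1,1]$,}
\[
\sup_{f\in\mathcal E}\Big|\int_{[-1,1]}f\,d\nu-\int_{-1}^1f(x)dx\Big|\xrightarrow{\bP}0 .
\]
\end{itemize}

\noindent\textbf{Proof.} (i) The function $y_j(t)=\bE[\ell_tI_{\{t\le t_j\}}]$ is bounded by $R+j\sup\phi$. Since the marks have conditional mean one,
\[
y_j(t)\le(1-a)R+a\int_0^t\phi(t-s)y_j(s)ds .
\]
Hence $\sup y_j\le R$, and we let $j\to\infty$. As $\ell_t\ge(1-a)/R$, the waiting times are stochastically dominated by an exponential variable with this rate.

(ii) Inserting the formula for $\ell_t$ gives
\[
\int k\,dN=(1-a)\int k_t\lambda(t/T)dt+\int k\,d\widetilde M+a\int k\,dN+a\sum_j\chi_j\int(k_{t_j+y}-k_{t_j})\phi(y)dy .
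\]
The support of $k$ lies in a deterministic interval $J$ of length $CqT$, and
\[
|k_{s+y}-k_s|\le\frac{Cy}{qT}\{I_J(s)+I_J(s+y)\}.
\]
By (i) the last sum has $L^1$-norm at most $C\int y\phi(y)dy\le C\log T$.

(iii) By (i), $\bE(\int k\,d\widetilde M)^2\le CqT$. Thus (ii) gives $\int f\,d\nu\xrightarrow{\bP}\int f$ for fixed Lipschitz $f$ with compact support. Approximating $I_J$ from above and below yields the first claim. The second follows by dividing $[-1,1]$ into finitely many intervals on which all members of $\mathcal E$ have small oscillation. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{dec}.} The normed sum equals $(bT)^{-1}\sum\sigma^2(t_i/T)U_i^2$. Replacing $U_i^2$ by $1$ changes it by a martingale term of variance at most $C/(bT)$. The claim follows from the continuity of $\sigma^2$ and Lemma 1(iii). \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T1}.} Take $f=\fK$ and $q=b$ in Lemma 1(ii), and put $M^\lambda_t=\{(1-a)bT\}^{-1}\int_0^tk\,d\widetilde M$. Then
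\[
\widehat\lambda(u_o)-\lambda(u_o)-B_\lambda=M^\lambda_T+o_p(s_\lambda).\tag{A.1}
\]
The jump of $\widetilde M$ at $t_i$ is $1-a+a\chi_i$. Its square has conditional mean $1+a^2\tau^2$ and bounded conditional variance. By Lemma 1(i) and (iii),
\[
[M^\lambda]_T=\frac{\kappa^2}{(bT)^2}\sum_ik_{t_i}^2+O_p((bT)^{-3/2})=s_\lambda^2(1+o_p(1)).
\]
Moreover,
\[
\bE\sum|\Delta M^\lambda|^p\le C(bT)^{1-p},\qquad 1\le p\le4 .\tag{A.2}
\]
For $p=4$ this is $o(s_\lambda^4)$, and (CLT) applies. \qed

\subsection*{A.2 Proofs for the Volatility Estimators}

In the proofs of Theorems~\ref{T2} and \ref{T3} we renumber the trades so that $t_1$ is the first one after $(u_o-2h)T$; earlier trades get indices $j\le0$. Assumption~\ref{A}~iii) persists for $i\ge1$, because the number of earlier trades is known before $t_1$. Put
\[
n=hT,\quad\sigma_i=\sigma(t_i/T),\quad\xi_i=(\sigma_iU_i,\ep_i)^\top,\quad\Sigma_i=\diag(\sigma_i^2,\omega^2),
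\]
\[
\fr_T=(h\sqrt T)^{-1}+T^{-1/4}+T^{-\beta/2}.
\]
Since $T^{-1/4}\asymp h^{1/2}s_\sigma$, $T^{-\beta/2}=o(h^\beta)$ and $h^\beta=O(s_\sigma)$, we have $\fr_T=o(s_\sigma)$.

A \emph{filter} is a sequence of $\cF_{u_*T}$-measurable vectors $c_l\in\bR^2$, $l\ge0$, with $|c_l|\le CT^{-1/4}e^{-l/(C\sqrt T)}$. \emph{Weights} are $\cF_{t_i-}$-measurable variables $w_i$, $i\ge1$, with $|w_i|\le C$, $w_i=0$ for $i>Cn$, and $\sum_i\|w_{i+1}-w_i\|_2\le C$. A weight $w_i$ may depend on the earlier innovations which enter $Z_i$, so we cannot condition on the trading times. The next lemma replaces this step by a martingale approximation in the manner of Gordin (1969).

\medskip\noindent\textbf{Lemma 2} \emph{For a filter $(c_l)$ let}
\[
S_i=\sum_{j=1}^ic_{i-j}^\top\xi_j,\quad\Gamma_l=\sum_{k\ge0}c_kc_{k+l}^\top,\quad V_i=\sum_{j=1}^{i-1}\Gamma_{i-j}\xi_j,\quad\zeta_i=2\xi_i^\top V_i .
\]
\emph{Then $\|\zeta_i\|_4\le CT^{1/4}$, and for any weights}
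\[
\bE\Big|\sum_iw_i\Big(S_i^2-\sum_{l\ge0}c_l^\top\Sigma_ic_l-\zeta_i\Big)\Big|\le Cn\fr_T,\qquad\Big\|\sum_iw_i\zeta_i\Big\|_2\le Cn^{1/2}T^{1/4}.
\]

\noindent\textbf{Proof.} We have $|\Gamma_l|\le Ce^{-l/(C\sqrt T)}$, so Burkholder's inequality gives $\|V_i\|_4\le CT^{1/4}$. Conditioning on $\cF_{t_i-}$ gives the same bound for $\zeta_i$. The $w_i\zeta_i$ are martingale differences, which proves the last assertion. Now write $S_i^2=\sum_{j=1}^i(c_{i-j}^\top\Sigma_jc_{i-j}+f_{ij}+e_{ij})$ with
\[
f_{ij}=(c_{i-j}^\top\xi_j)^2-c_{i-j}^\top\Sigma_jc_{i-j},\qquad e_{ij}=2c_{i-j}^\top\xi_j\sum_{k=1}^{j-1}c_{i-k}^\top\xi_k .
\]
For fixed $i$, both arrays are martingale differences in $j$.

By Lemma 1(i) and Jensen's inequality, $\bE|\sigma_i^2-\sigma_j^2|\le C(|i-j|/T)^{\beta\wedge1}$. Therefore
\[
\bE\Big|\sum_{j=1}^ic_{i-j}^\top\Sigma_jc_{i-j}-\sum_{l\ge0}c_l^\top\Sigma_ic_l\Big|\le CT^{-(\beta\wedge1)/2}+Ce^{-i/(C\sqrt T)}.
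\]
By orthogonality, $\|\sum_jf_{ij}\|_2\le CT^{-1/4}$. Summed over $i\le Cn$, both bounds are at most $Cn\fr_T$.

For the third term note that $\sum_{i\ge j}e_{ij}=\zeta_j$. Summation by parts gives
\[
\sum_iw_i\sum_{j\le i}e_{ij}-\sum_jw_j\zeta_j=\sum_i\sum_{j\le i}(w_i-w_j)e_{ij}=\sum_{k\ge1}(w_{k+1}-w_k)\sum_{i>k}\sum_{j\le k}e_{ij}.
\]
Here $\|e_{ij}\|_2\le CT^{-1/4}e^{-(i-j)/(C\sqrt T)}$, so $\|\sum_{j\le k}e_{ij}\|_2\le Ce^{-(i-k)/(C\sqrt T)}$ by orthogonality. The inner double sum thus has $L^2$-norm at most $C\sqrt T$. By the Cauchy--Schwarz inequality the whole expression has $L^1$-norm at most $C\sqrt T\le Cn\fr_T$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T2}.} \emph{(I) Reduction to a martingale.} Let $f$ be $K$ or one of the functions $x^jk_0(x)$, $j\le m$, and put
\[
w_i=f(x_i)I_{\{n/(2R)\le i\le4Rn\}}.
\]
These are weights, since $\|x_{i+1}-x_i\|_2\le C/n$ by Lemma 1(i). Lemma 1(iii), applied to $(-2,-1)$ and $(-2,1]$, shows that $w_i=f(x_i)$ for all $i$ with probability tending to one.

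As $G\sim H/4$, the vectors $c_l=G^{-1/2}(g_l,\sqrt Td_l)^\top$ form a filter, and
\[
\sum_lc_l^\top\Sigma_ic_l=\sigma_i^2+\omega^2TD/G,\qquad TD/G\le C .
\]
With probability tending to one there is a trade before $t_1$. Collecting the coefficients of each $\ep_j$, we then get
\[
\Big|(T/G)^{1/2}\sum_{j\le i}g_{i-j}\triangle Y_j-S_i\Big|\le CT^{1/4}e^{-i/(2H)}\sum_{j\le0}|\xi_j| .
\]
The last sum is $O_p(T)$, and $e^{-i/(2H)}\le\exp(-T^\eta/C)$ when $w_i\ne0$. Since $\|S_i\|_2\le C$, this difference contributes $o_p(1)$ to $\sum w_iZ_i$. Next,
\[
\sum_iw_i\{(\triangle Y_i)^2/2-\omega^2\}=O_p(\sqrt T).\tag{A.3}
\]
Indeed, the terms containing $T^{-1/2}\sigma_iU_i$ contribute $O_p(n/\sqrt T)$. The sums of $w_i(\ep_i^2-\omega^2)$ and of $w_i\ep_i\ep_{i-1}$ are martingales of order $\sqrt n$. In $\sum w_i(\ep_{i-1}^2-\omega^2)$ we may replace $w_i$ by $w_{i-1}$ at the cost of $O_p(1)$. Lemma 2 and (A.3) now give
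\[
\frac1n\sum_if(x_i)(Z_i-\sigma_i^2)=\frac1n\sum_iw_i\zeta_i+o_p(s_\sigma)=O_p(s_\sigma).\tag{A.4}
\]

\emph{(II) The bias.} By Lemma 1(iii), $\widehat n/(\lambda n)\xrightarrow{\bP}1$. The matrix of the system (\ref{repro}) converges to the positive definite matrix $(\int x^{j+l}k_0(x)dx)_{j,l\le m}$. Its right-hand side $I_{\{j=0\}}-\widehat n^{-1}\sum K(x_i)x_i^j$ tends to $0$ because $K\in\cK_m$. Hence $p$ exists with probability tending to one, and its coefficients are $o_p(1)$.

Let $h^\beta Q(x)$ be the remainder in the Taylor expansion of $\sigma^2(u_o+hx)$ of degree $m$ at $x=0$. Then $Q$ lies in a fixed bounded equicontinuous family on $[-1,1]$. By (\ref{repro}) and Lemma 1(iii),
\[
\frac1{\widehat n}\sum_i(K+pk_0)(x_i)\sigma_i^2-\sigma^2(u_o)=h^\beta\Big\{\int KQ+o_p(1)\Big\}=B_\sigma+o_p(s_\sigma).
\]
From now on $w_i$ refers to $f=K$. Together with (A.4) we obtain
\[
\widehat\sigma^2(u_o)-\sigma^2(u_o)-B_\sigma=M_T^\sigma+o_p(s_\sigma),\qquad M^\sigma_t:=\frac1{\lambda(u_*)n}\sum_{t_i\le t}w_i\zeta_i .\tag{A.5}
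\]

\emph{(III) The variance.} Since $\|\zeta_i^2\|_2\le C\sqrt T$, compensation gives
\[
\sum w_i^2\zeta_i^2=4\sum w_i^2V_i^\top\Sigma_iV_i+O_p(\sqrt{nT}).
\]
Where $w_i\ne0$, we may exchange $\Sigma_i$ and $\Sigma_*=\diag(\sigma^2(u_*),\omega^2)$ at the cost of a factor $1+o(1)$. Each coordinate of $T^{-1/4}\Sigma_*^{1/2}V_i$ is itself of the form $S_i$; its filter consists of $c_0=0$ and the corresponding rows of $T^{-1/4}\Sigma_*^{1/2}\Gamma_l$, $l\ge1$. Lemma 2 with the weights $w_i^2$ therefore yields
\[
\sum w_i^2\zeta_i^2=4\sum_iw_i^2\sum_{l\ge1}\tr(\Sigma_*\Gamma_l\Sigma_*\Gamma_l^\top)+o_p(n\sqrt T).
\]
With $\mathbf g=(g,g'/\delta)^\top$, Riemann approximation shows that, uniformly in $\delta$,
\[
\Gamma_{\lceil xH\rceil}\to4\int_0^\infty\mathbf g(y)\mathbf g(x+y)^\top dy=e^{-x}\begin{pmatrix}1+x&-x/\delta\\x/\delta&(1-x)/\delta^2\end{pmatrix}.
\]
By dominated convergence, $4T^{-1/2}\sum_l\tr(\Sigma_*\Gamma_l\Sigma_*\Gamma_l^\top)$ differs by $o(1)$ from
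\[
4\delta\int_0^\infty e^{-2x}\Big\{\sigma^4(1+x)^2+\frac{2\sigma^2\omega^2x^2}{\delta^2}+\frac{\omega^4(1-x)^2}{\delta^4}\Big\}dx=v(\delta).
\]
As $\sum w_i^2=\lambda n\|K\|^2(1+o_p(1))$, we get $[M^\sigma]_T=s_\sigma^2(1+o_p(1))$. Finally,
\[
\bE\sum|\Delta M^\sigma|^4\le CT/n^3=o(s_\sigma^4),\tag{A.6}
\]
and (CLT) completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T3}.} By (\ref{bias}) and the bandwidth conditions, the errors of the two factors are $O_p(s_\sigma)$ and $O_p(s_\lambda)$. By (A.1) and (A.5), the numerator equals
\[
\lambda(u_*)M_T^\sigma+\sigma^2(u_*)M_T^\lambda+o_p(s_\sigma+s_\lambda).
\]
The two martingales need not be orthogonal, since the marks may depend on the returns. However, H\"older's inequality, (A.6) and (A.2) with $p=4/3$ give
\[
\bE\sum|\Delta M^\sigma\Delta M^\lambda|\le C(T/n^3)^{1/4}(bT)^{-1/4}\asymp T^{-1/8}s_\sigma^{3/2}s_\lambda^{1/2}=o(s_\sigma^2+s_\lambda^2).
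\]
The quadratic variation of the sum is thus $(\lambda^2s_\sigma^2+\sigma^4s_\lambda^2)(1+o_p(1))$, and (CLT) applies by (A.2) and (A.6). The remaining assertions follow from (\ref{bias}). \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{old}.} Continue the curves as constants, and the model with them, to negative times. With probability tending to one this does not affect the estimator. Given $N$, the $Z_i^\circ$ are $(H+1)$-dependent with bounded second moments, so the estimator has conditional variance $O(H/n)$. The noise contributions to the mean cancel up to the term $T\omega^2\bar g_1^2/(H\int\bar g^2)$, and hence
\[
\bE[Z_i^\circ|N]=\frac1{H\int\bar g^2}\sum_{l=1}^{H-1}\bar g_l^2\,\sigma^2(t_{i+l}/T)+O(T^{-1/2}).
\]
The points $T\Lambda(t_i/T)$ form a Poisson process of rate one. For $|j|\le n$ and $0\le l\le H$ this gives
\[
\bE|T\Lambda(t_{i_o+j+l}/T)-j|\le C(\sqrt n+H)\le C\sqrt T .
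\]
The function $\Theta=\sigma^2\circ\Lambda^{-1}$ is H\"older continuous of order $\beta\wedge1$. Thus $\bE[Z^\circ_{i_o+j}|N]$ differs from $\Theta(j/T)$ by $O(T^{-(\beta\wedge1)/2})$ in $L^1$, and a Riemann approximation gives the expansion.

For $\beta>1$ the derivative $\Theta'=\{(\sigma^2)'/\lambda\}\circ\Lambda^{-1}$ is H\"older continuous of order $\beta_1-1$ near $0$. Since $k$ is symmetric, the bias is $O((n/T)^{\beta_1})$ in all cases. The rate of the product follows from Theorem~\ref{T1} with $\beta'\wedge2$ in place of $\beta'$; the truncation is harmless because $2\varrho(2)>\varrho(\beta_1)$.

Finally, take $\sigma^2(u_o+v)=2+v$ and $\lambda(u_o+v)=2+\mathrm{sgn}(v)|v|^{\beta'}$. Then
\[
\Theta(y)=2+\frac y2-\frac{|y/2|^{1+\beta'}}{2(1+\beta')}(1+o(1))\qquad(y\to0),
\]
which proves the last claim. \qed

\subsection*{A.3 Proof of the Minimax Theorem}

The following duality is known from optimal recovery (Donoho 1994). We include a proof for our class of kernels.

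\medskip\noindent\textbf{Lemma 3} \emph{We have $A_\beta=\inf_{K\in\cK_m}\{\|K\|+\bias_\beta(K)\}$. The supremum defining $A_\beta$ is attained by a function $f_\beta$ with $|f_\beta|\le A_\beta$.}

\medskip\noindent\textbf{Proof.} Call the infimum $A^*$. If $[f]_\beta\le1$ and $\|f\|\le1$, then $f(0)\le\|K\|+\bias_\beta(K)$, so $A_\beta\le A^*$.

Let $\mathcal C$ be the set of pairs $(f,\varphi)$ with $[f]_\beta\le1$, $f^{(j)}(0)=0$ for $j\le m$, and $\|\varphi\|\le1$. It is convex, and compact for locally uniform convergence of $f$ and weak convergence of $\varphi$. For $K\in\cK_m$,
\[
\|K\|+\bias_\beta(K)=\max_{\mathcal C}\int K(\varphi-f).
\]
The integral is affine in $K$, and affine and continuous on the compact set $\mathcal C$. The infimum and the maximum may therefore be interchanged (K.~Fan 1953). So there is a pair with $\int K(\varphi-f)\ge A^*$ for all $K\in\cK_m$.

For smooth $\psi$ with compact support, any multiple of $\psi^{(m+1)}$ can be added to $K$. Hence $\int\psi^{(m+1)}(\varphi-f)=0$, and $\varphi-f$ equals almost everywhere a polynomial $P$ of degree at most $m$, with $P(0)\ge A^*$. The function $f_\beta=f+P$ is admissible and $f_\beta(0)\ge A^*$. Translates of $\pm f_\beta$ are admissible too, so $|f_\beta|\le A_\beta$. \qed

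\medskip
As a function of $x^2\in[0,z^2]$, the expression in (\ref{Psi}) is strictly concave with infinite slopes at both ends. Its maximizer is therefore unique, has $x,y>0$, and depends continuously on $(\sigma^2,\lambda,\omega^2)$.

\medskip\noindent\textbf{Proof of Theorem~\ref{T4} a).} \emph{(I) Ideal tuning.} If $\beta'=\beta/(2\beta+2)$, let $(x,y)$ be the maximizer in (\ref{Psi}), which then does not depend on $T$. Otherwise let $x=y=z$. In both cases
\[
(1-r)F_\sigma(x)+(1-r')F_\lambda(y)+z\{F_\sigma'(x)^2+F_\lambda'(y)^2\}^{1/2}\le(1+o(1))\Psi_T.\tag{A.7}
\]
Indeed, in the first case $(F_\sigma'(x),F_\lambda'(y))$ is parallel to $(x,y)$. The last term on the left is then $xF_\sigma'(x)+yF'_\lambda(y)=rF_\sigma(x)+r'F_\lambda(y)$. In the second case the left side is at most $F_\sigma(z)+F_\lambda(z)$. Each summand is at most $\Psi_T$, and one is negligible against the other.

Fix $\theta_1\in(1,\theta)$. By Lemma 3 and the weighted inequality between geometric and arithmetic means, there is $K_1\in\cK_m$ with
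\[
\{\|K_1\|/r\}^r\{\bias_\beta(K_1)/(1-r)\}^{1-r}\le\theta_1^{1-r}A_\beta .
\]
The kernels $K_q=q^{-1}K_1(\cdot/q)$ satisfy $\|K_q\|=q^{-1/2}\|K_1\|$ and $\bias_\beta(K_q)=q^\beta\bias_\beta(K_1)$. Since $\beta(1-r)=r/2$, they obey the same inequality. Choose $q$ such that $\|K_q\|=rA_\beta L^{1-r}(e_\sigma x)^{r-1}$. Then
\[
\lambda e_\sigma\|K_q\|=F_\sigma'(x),\qquad\lambda L\bias_\beta(K_q)\le\theta_1(1-r)F_\sigma(x).\tag{A.8}
\]
In the same way we find $\fK_1\in\cK_{m'}$ and $q'$ with
\[
\sigma^2e_\lambda\|\fK_{q'}\|=F'_\lambda(y),\qquad\sigma^2L'\bias_{\beta'}(\fK_{q'})\le\theta_1(1-r')F_\lambda(y).\tag{A.9}
\]
The quantities $qT^{1/(4\beta+2)}$ and $q'T^{1/(2\beta'+1)}$ are fixed positive continuous functions of $(\sigma^2,\lambda,\omega^2)\in[1/R,R]^3$. Take $h=C_1T^{-1/(4\beta+2)}$ and $b=C_1T^{-1/(2\beta'+1)}$, with $C_1$ so large that $K_{q/h}$ and $\fK_{q'/b}$ always vanish outside $[-1,1]$.

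\emph{(II) Estimated tuning.} Compute $\widehat\sigma^2$ and $\widehat\lambda$ at the point $u_o-3\max(h,b)$, with fixed kernels and $\delta=1$. Estimate $\omega^2$ by the $k_0$-weighted mean of $(\triangle Y_i)^2/2$ in the same $h$-window. Truncate the three values to $[1/R,R]$. They are $\cF_{u_*T}$-measurable, and consistent for $(\sigma^2,\lambda,\omega^2)$ by Theorems~\ref{T1} and \ref{T2} and (A.3).

Insert them into $K=K_{q/h}$, $\fK=\fK_{q'/b}$ and $\delta=\omega/\sigma$. Condition (K) holds, and $q,q',\delta$ differ from their ideal values by factors $1+o_p(1)$. By (\ref{bias}) and (A.7)--(A.9),
\[
|\lambda B_\sigma+\sigma^2B_\lambda|+z(\lambda^2s_\sigma^2+\sigma^4s_\lambda^2)^{1/2}\le(\theta_1+o_p(1))\Psi_T .
\]
Theorem~\ref{T3} now bounds both probabilities in $\mathcal R_T$ by $\alpha+o(1)$, along every sequence of models. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{T4} b).} \emph{(I) Two hypotheses.} Under $\bP_0$ let the curves be constants $\sigma^2,\lambda\in(1/R,R)$, and let $\phi$ be uniform on $(0,\log T)$. Let $U_i\sim\cN(0,1)$ and $X_0,\ep_i\sim\cN(0,\omega^2)$ be mutually independent and independent of $N$. Let $\Psi^0_T$ and $(x,y)$ be the maximum and the maximizer in (\ref{Psi}) for this model. Fix $\theta_1\in(\theta,1)$ and put
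\[
f(u)=\theta_1Lq^\beta f_\beta\big((u-u_o)/q\big),\qquad q=(e_\sigma x/L)^{2/(2\beta+1)}.
\]
Then $[f]_\beta\le L$, $\|f\|\le\theta_1e_\sigma x$ and $\lambda f(u_o)=\theta_1F_\sigma(x)$. Define $\tilde f$ analogously, with $[\tilde f]_{\beta'}\le L'$, $\|\tilde f\|\le\theta_1e_\lambda y$ and $\sigma^2\tilde f(u_o)=\theta_1F_\lambda(y)$. By Lemma 3, $\sup|f|$ and $\sup|\tilde f|$ are bounded by a negative power of $T$ for large $T$.

Let $\bP_\pm$ be the models with the curves $\sigma^2\pm f$ and $\lambda\pm\tilde f$ on $[0,1]$. They lie in $\cP_T$ for large $T$. Their targets differ by exactly $2\theta_1\Psi_T^0$, and $\Psi_T=(1+o(1))\Psi_T^0$ under both. Every value of an estimator therefore overshoots the lower target, or undershoots the upper one, by more than $\theta\Psi_T$. With $\mathcal L_\pm$ the likelihood ratios of the data with respect to $\bP_0$, it follows that
\[
2\inf_{\widehat c}\mathcal R_T(\widehat c,\theta)\ge\bE_0\min(\mathcal L_+,\mathcal L_-).\tag{A.10}
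\]
This stays true if further observations are added to the data. All computations below are under $\bP_0$.

\emph{(II) The trading times.} For $t\ge\log T$,
\[
\ell_t-\lambda=a\int\phi(t-s)(\ell_s-\lambda)ds+a\int_{(0,t)}\phi(t-s)dM_s ,
\]
and the last integral has variance at most $R/\log T$. Starting from $\bE_0|\ell_t-\lambda|\le2R$ and iterating $\lfloor\log T\rfloor$ times, we get
\[
\sup_{t\ge\log^2T}\bE_0|\ell_t-\lambda|\le2Ra^{\lfloor\log T\rfloor}+C(\log T)^{-1/2}\to0 .\tag{A.11}
\]
As a function of the past, the intensity under $\bP_\pm$ is $\ell_t(1\pm\psi_t)$, where $\psi_t=(1-a)\tilde f(t/T)/\ell_t$ and $|\psi_t|\le|\tilde f(t/T)|/\lambda$. The log-likelihood ratio of the times is (Br\'emaud 1981, chap.~VI)
\[
\int_0^T\log(1\pm\psi)dN\mp\int_0^T\psi\ell\,dt=\pm G_N-\frac{1+o(1)}2\int_0^T\psi^2dN,\qquad G_N:=\int_0^T\psi\,dM .
\]
We have $\bE_0\int_0^T\psi^4\ell\,dt\to0$, and the interval $[0,\log^2T]$ contributes $o(1)$ to $\int\psi^2\ell\,dt$. By (A.11), and since $\kappa=1/(1-a)$,
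\[
\int_0^T\psi^2dN=I_N+o_p(1),\qquad I_N:=e_\lambda^{-2}\int_0^1\tilde f^2\le\theta_1^2y^2 .
\]
Passing to a subsequence, we may assume that $I_N$ converges to some $I_\infty$. Then $G_N\xrightarrow{\cD}\cN(0,I_\infty)$ by (CLT).

\emph{(III) The prices.} Given $N$, the vector $(Y_1,Y_2-Y_1,\dots,Y_{N_T}-Y_{N_T-1})$ is centered Gaussian. Its covariance matrix is $\Omega$ under $\bP_0$ and $\Omega\pm\Xi$ under $\bP_\pm$. Here $\Xi=\diag(f(t_i/T)/T)$, and $\Omega$ is tridiagonal with diagonal entries $\sigma^2/T+2\omega^2$ and neighboring entries $-\omega^2$. Since $\Omega\ge\sigma^2/T$, the eigenvalues $\mu_j$ of $\Omega^{-1/2}\Xi\Omega^{-1/2}$ satisfy $\max|\mu_j|\le\sup|f|/\sigma^2\to0$.

The Neumann series shows that the entries of $\Omega^{-1}$ are non-negative and bounded by those of the inverse of the doubly infinite matrix. Hence
\[
(\Omega^{-2})_{ii}\le\frac1{2\pi}\int_{-\pi}^\pi\Big\{\frac{\sigma^2}T+4\omega^2\sin^2\frac s2\Big\}^{-2}ds=\frac{(1+o(1))T^{3/2}}{4\sigma^3\omega}.
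\]
We also have $T^{-1/2}\sum f^2(t_i/T)=\lambda\sqrt T\int_0^1f^2+o_p(1)$. This follows from (A.11), because $\sqrt T\|f\|^2=O(1)$ and the martingale part has variance at most $R\int f^4\to0$. Therefore
\[
I_Y:=\frac12\sum_j\mu_j^2=\frac12\sum_{i,j}(\Omega^{-1})_{ij}^2\,\Xi_{ii}\Xi_{jj}\le\frac12\sum_i\Xi_{ii}^2(\Omega^{-2})_{ii}\le\theta_1^2x^2+o_p(1).
\]
With $W_j$ independent and standard normal given $N$, the conditional log-likelihood ratio of the prices is
\[
\frac12\sum_j\Big\{-\log(1\pm\mu_j)\pm\frac{\mu_jW_j^2}{1\pm\mu_j}\Big\}=\pm G_Y-\frac{I_Y}2+o_p(1),\qquad G_Y:=\frac12\sum_j\mu_j(W_j^2-1).
\]

\emph{(IV) Conclusion.} Put $z_1=\theta_1z$ and $I_0=(z_1^2-I_N-I_Y)_+$, which is a function of $N$. By (II) and (III), $I_N+I_Y+I_0\xrightarrow{\bP}z_1^2$. Add one observation $W_0$ which, given the data, is $\cN(0,1)$ under $\bP_0$ and $\cN(\pm\sqrt{I_0},1)$ under $\bP_\pm$. For the enlarged data,
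\[
\log\mathcal L_\pm=\pm(G_N+G_Y+\sqrt{I_0}\,W_0)-z_1^2/2+o_p(1).
\]
Since $\max|\mu_j|\to0$, the conditional characteristic function of $G_Y+\sqrt{I_0}W_0$ given $N$ converges in probability to that of $\cN(0,z_1^2-I_\infty)$. As $G_N$ is a function of $N$, the bracket converges in distribution to $G_\infty\sim\cN(0,z_1^2)$. By Fatou's lemma,
\[
\liminf\bE_0\min(\mathcal L_+,\mathcal L_-)\ge\bE e^{-|G_\infty|-z_1^2/2}=2\Phi(-z_1)>2\alpha .
\]
The bound does not depend on the subsequence, and (A.10) completes the proof. \qed

\section*{REFERENCES}
\small
\begin{description}
\itemsep-0.04cm
\item Andersen, P. K., Borgan, \O., Gill, R. D., and Keiding, N. (1993), {\it Statistical Models Based on Counting Processes}, New York: Springer.
\item Armstrong, T. B., and Koles\'ar, M. (2018), ``Optimal Inference in a Class of Regression Models,'' {\it Econometrica}, 86, 655--683.
\item Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A., and Shephard, N. (2008), ``Designing Realized Kernels to Measure the ex post Variation of Equity Prices in the Presence of Noise,'' {\it Econometrica}, 76, 1481--1536.
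\item Bibinger, M., Hautsch, N., Malec, P., and Rei\ss, M. (2019), ``Estimating the Spot Covariation of Asset Prices: Statistical Theory and Empirical Evidence,'' {\it Journal of Business \& Economic Statistics}, 37, 419--435.
\item Br\'emaud, P. (1981), {\it Point Processes and Queues}, New York: Springer.
\item Brutsche, J., and Riepl, L. (2026), ``Sharp Adaptive Nonparametric Testing for Constant Volatility,'' arXiv:2604.25668.
\item Clark, P. K. (1973), ``A Subordinated Stochastic Process Model With Finite Variance for Speculative Prices,'' {\it Econometrica}, 41, 135--155.
\item Dahlhaus, R., and Neddermeyer, J. C. (2014), ``Online Spot Volatility-Estimation and Decomposition With Nonlinear Market Microstructure Noise Models,'' {\it Journal of Financial Econometrics}, 12, 174--212.
\item Dahlhaus, R., and Tunyavetchakit, S. (2016), ``Volatility Decomposition and Estimation in Time-Changed Price Models,'' arXiv:1605.02205.
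\item Dimitriadis, T., Halbleib, R., Polivka, J., Rennspies, J., Streicher, S., and Wolter, A. F. (2023), ``Efficient Sampling for Realized Variance Estimation in Time-Changed Diffusion Models,'' arXiv:2212.11833.
\item Donoho, D. L. (1994), ``Statistical Estimation and Optimal Recovery,'' {\it The Annals of Statistics}, 22, 238--270.
\item Fan, J. (1992), ``Design-Adaptive Nonparametric Regression,'' {\it Journal of the American Statistical Association}, 87, 998--1004.
\item Fan, K. (1953), ``Minimax Theorems,'' {\it Proceedings of the National Academy of Sciences}, 39, 42--47.
\item Figueroa-L\'opez, J. E., and Wu, B. (2024), ``Kernel Estimation of Spot Volatility With Microstructure Noise Using Pre-Averaging,'' {\it Econometric Theory}, 40; arXiv:2004.01865.
\item Gloter, A., and Jacod, J. (2001), ``Diffusions With Measurement Errors. I. Local Asymptotic Normality,'' {\it ESAIM: Probability and Statistics}, 5, 225--242.
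\item Gordin, M. I. (1969), ``The Central Limit Theorem for Stationary Processes,'' {\it Soviet Mathematics Doklady}, 10, 1174--1176.
\item Hawkes, A. G., and Oakes, D. (1974), ``A Cluster Process Representation of a Self-Exciting Process,'' {\it Journal of Applied Probability}, 11, 493--503.
\item Hoffmann, M., Munk, A., and Schmidt-Hieber, J. (2012), ``Adaptive Wavelet Estimation of the Diffusion Coefficient Under Additive Error Measurements,'' {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48, 1186--1216.
\item Huber, P. J. (1968), ``Robust Confidence Limits,'' {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 10, 269--278.
\item Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., and Vetter, M. (2009), ``Microstructure Noise in the Continuous Case: The Pre-Averaging Approach,'' {\it Stochastic Processes and their Applications}, 119, 2249--2276.
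\item Jacod, J., and Mykland, P. A. (2015), ``Microstructure Noise in the Continuous Case: Approximate Efficiency of the Adaptive Pre-Averaging Method,'' {\it Stochastic Processes and their Applications}, 125, 2910--2936.
\item Koike, Y. (2013), ``Central Limit Theorems for Pre-Averaging Covariance Estimators Under Endogenous Sampling Times,'' arXiv:1305.1229.
\item Korostelev, A. P. (1993), ``An Asymptotically Minimax Regression Estimator in the Uniform Norm up to Exact Constant,'' {\it Theory of Probability and Its Applications}, 38, 737--743.
\item Munk, A., and Schmidt-Hieber, J. (2010), ``Lower Bounds for Volatility Estimation in Microstructure Noise Models,'' {\it IMS Collections}, 6, 43--55.
\item Podolskij, M., and Vetter, M. (2009), ``Estimation of Volatility Functionals in the Simultaneous Presence of Microstructure Noise and Jumps,'' {\it Bernoulli}, 15, 634--658.
\item Potiron, Y., Scaillet, O., Volkov, V., and Yu, S., ``High-Frequency Estimation of It\^o Semimartingale Baseline for Hawkes Processes,'' working paper.
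\item Rei\ss, M. (2011), ``Asymptotic Equivalence for Inference on the Volatility From Noisy Observations,'' {\it The Annals of Statistics}, 39, 772--802.
\item Roueff, F., and von Sachs, R. (2019), ``Time-Frequency Analysis of Locally Stationary Hawkes Processes,'' {\it Bernoulli}, 25, 1355--1385.
\item Sabel, T., Schmidt-Hieber, J., and Munk, A. (2013), ``Spot Volatility Estimation for High-Frequency Data: Adaptive Estimation in Practice,'' arXiv:1309.6178.
\item Tunyavetchakit, S. (2016), {\it Volatility Decomposition and Nonparametric Estimation of Spot Volatility of Models With Poisson Sampling Under Market Microstructure Noise}, dissertation, Heidelberg University.
\end{description}

\end{document}
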